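# R-Estimation for Censored Regression with Square-Integrable Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satten, Li, Zhao and Strawderman (2026) extended the R-estimator to right-censored outcomes for smooth, bounded, monotone scores. We develop the theory of their estimating function for every square-integrable score and every pattern of independent censoring. The starting point is a finite-sample variance inequality with a sharp constant. Asymptotic normality and pointwise asymptotic linearity then follow from finite Fisher information and Noether's condition alone, with no modification of the tails, and they yield Wald inference for a one-step R-estimator. Linearity is uniform on root-$n$ neighborhoods when the score is a difference of monotone square-integrable functions and the covariates have a bounded moment of some order $q>2$. Unlike in the complete-data case, uniformity can fail at $q=2$, even for the Wilcoxon score.

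## 1 Introduction

Rank methods for the linear model need few assumptions. With complete data, their first-order theory requires a square-integrable score, an error density with finite Fisher information, and a design in which no observation dominates (Hájek and Šidák, 1967; Jurečková, 1971; Jaeckel, 1972; Heiler and Willers, 1988).

The theory for the accelerated failure time (AFT) model with right-censored outcomes asks for more. Building on the tests of Prentice (1978), Tsiatis (1990) and Ritov (1990) studied estimating functions with a truncated residual axis, and Lai and Ying (1991) downweighted the tail instead. Ying (1993) removed these modifications. He assumed bounded covariates, bounds on the error density, its derivative and the censoring densities, and regularity of the weight. Jin and Ying (2004) removed the restrictions on censoring. Unbounded scores were treated by Cuzick (1985) and Lai and Ying (1992) under additional smoothness and tail conditions; see also Janssen (1991) for conditional tests.

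Satten et al. (2026) construct a censored-data R-estimator by averaging the score over the jumps of the self-consistent estimator of the residual distribution. For a bounded, continuously differentiable, increasing score, their Theorem 5 shows that the imputed scores have a constant sum. It also shows that they have the correct mean when the *true* error distribution is used for imputation. For the Wilcoxon score, the authors prove an exact weighted logrank representation and obtain asymptotics from Jin and Ying (2004). For other scores, they conjecture the representation and indicate the corresponding asymptotics.

In this paper, we strengthen these results in three ways.

1. Each imputed score has exactly the correct mean when the *estimated* distribution is used. The estimating function satisfies a variance bound that does not depend on the censoring (Theorem 1).
2. Asymptotic normality, pointwise linearity and consistent variance estimation hold under the complete-data conditions (Theorem 2). The score need not be bounded, continuous or monotone.
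3. Uniform linearity holds for all monotone square-integrable scores under $2+\delta$ covariate moments (Theorem 4), and it is false with $\delta=0$ (Theorem 5).

To our knowledge, the variance bound, this level of generality and the counterexample are new.

Section 2 gives notation. Section 3 contains the finite-sample and pointwise results and applies them to estimation. Section 4 treats uniformity, and Section 5 is a discussion. Proofs are in the Appendix.

## 2 Notation

Let $\log T_i^*=X_i^T\beta_0+\epsilon_i$, $i=1,\dots,n$, where $X_i\in\mathbb R^p$ and $p$ is fixed. The errors are i.i.d. with continuous CDF $F$, survivor function $S=1-F$ and cumulative hazard $\Lambda$. We observe $T_i=T_i^*\wedge C_i^*$ and $\Delta_i=1\{T_i^*\le C_i^*\}$.

The errors are independent of the covariates and censoring times, on which we condition. Thus the $X_i$ and
$$c_i=\log C_i^*-X_i^T\beta_0\in(-\infty,\infty]$$
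are arbitrary constants that may change with $n$. Assume that $Q=\sum_i(X_i-\bar X)^{\otimes2}$ is nonsingular, and put
$$x_i=Q^{-1/2}(X_i-\bar X),\qquad h=Q^{1/2}(\beta-\beta_0),\qquad \delta_i=x_i^Th.$$
Then $\sum_ix_i^{\otimes2}=I_p$ and $\sum_i\delta_i^2=|h|^2$. Up to a common shift, the residuals at $\beta$ are $e_i(h)=(\epsilon_i\wedge c_i)-\delta_i$.

Following Satten et al., we count all subjects with the largest residual as failures. Let $\tau_1<\dots<\tau_J$ be the distinct failure residuals, and let $\tau_0=-\infty$. At $\tau_j$, the risk set $\mathcal Y_j$ has $n_j$ members and the set $\mathcal D_j$ of failures has $d_j$ members. The self-consistent survival estimate is $s_j=\prod_{l\le j}(1-d_l/n_l)$, so $s_0=1$ and $s_J=0$.

For a score $a\in L^1(0,1)$, define
$$\Gamma(u)=\frac1{1-u}\int_u^1a,\qquad w(u)=\Gamma(u)-a(u),$$
$$\gamma_j=\frac1{s_{j-1}-s_j}\int_{1-s_{j-1}}^{1-s_j}a,\qquad \Gamma_j=\Gamma(1-s_j),\qquad w_j=\Gamma_j-\gamma_j,$$
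where the last two quantities are needed only for $j<J$. The imputed score $\widehat{\mathcal R}_i(h)$ equals $\gamma_j$ if $i\in\mathcal D_j$, and $\Gamma_j$ if $i$ is censored in $[\tau_j,\tau_{j+1})$. The estimating function and its standardized form are
$$\Psi_n(\beta)=\sum_i\widehat{\mathcal R}_i(h)(X_i-\bar X),\qquad U_n(h)=Q^{-1/2}\Psi_n(\beta).$$
This is the estimating function of Satten et al. It is finite for every integrable score, so normal and logrank scores need no adjustment near 0 or 1.

The *scatter matrix* of a set $B$ of subjects is $\sum_{i\in B}(x_i-\bar x_B)^{\otimes2}$, where $\bar x_B$ is the mean over $B$. It increases with $B$ in the semidefinite order $\preceq$. We write $\bar x_j$ and $W_j$ for the mean and scatter matrix of $\mathcal Y_j$. We write $\mu_h(t)$ and $V_h(t)$ for those of the nonrandom set
$$B_h(t)=\{i:c_i-\delta_i\ge t\},$$
taking both to be zero if the set is empty. The standard basis of $\mathbb R^p$ is $\mathbf u_1,\dots,\mathbf u_p$.

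## 3 R-Estimation and Inference with Square-Integrable Scores

### 3.1 Brief review: uncensored outcomes

The classical assumptions are the following.

**(F)** $F$ has an absolutely continuous density $f$ with $\int(f'/f)^2dF<\infty$.

**(N)** Noether's condition holds: $\rho_n=\max_i|x_i|\to0$.

Without censoring, Hájek's method proves a limit theorem for smooth scores and extends it to $L^2$ through a variance inequality (Hájek and Šidák, 1967; Hájek, 1968). For monotone scores, convexity of Jaeckel's dispersion then turns pointwise linearity into uniform linearity (Heiler and Willers, 1988). Censoring affects both steps: the ranks are no longer exchangeable, and the estimating function is no longer monotone.

### 3.2 Finite-sample properties

Define
$$\widehat\Sigma(h)=\sum_{j<J}d_jw_j^2\,W_j/n_j .$$
Apart from standardization and omission of the last residual, this is the variance estimator of Satten et al.

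**Theorem 1.** *Let $a\in L^1(0,1)$ and $\bar a=\int_0^1a$.*

*(i) For all data and all $h$, we have $\sum_i\widehat{\mathcal R}_i(h)=n\bar a$ and*
$$U_n(h)=\sum_{j<J}w_j\sum_{i\in\mathcal D_j}(\bar x_j-x_i).\tag{1}$$

*(ii) For every $n$, every $c_1,\dots,c_n$ and every $i$, we have $E\,\widehat{\mathcal R}_i(0)=\bar a$.*

*(iii) If $a\in L^2(0,1)$, then*
$$\operatorname{Var}U_n(0)=E\,\widehat\Sigma(0)\preceq 2\int_0^1(a-\bar a)^2\;I_p.\tag{2}$$
*The constant 2 cannot be reduced.*

Identity (1) is the representation conjectured by Satten et al. It follows from algebra of the kind used by Mehrotra, Michalek and Mihalko (1982) and Ritov (1990). The main point is (2), which makes Hájek's method available under arbitrary censoring. Its proof rests on the fact that $W_j/s_{j-1}$ is a supermartingale.

### 3.3 Asymptotics

Under (F), let $\lambda=f/S$ and define
$$\Sigma_n=\int w^2(F)\,V_0\,dF,\qquad \Xi_n=\int w(F)\Big(\frac{f'}f+\lambda\Big)V_0\,dF.$$
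The function $f'/f+\lambda$ is $w\circ F$ for the optimal score $\phi=-(f'/f)\circ F^{-1}$. Both matrices are therefore bounded in $n$, by (6) below. Also put
$$g_{ih}(t)=w(F(t))\{\mu_h(t)-x_i\}1\{i\in B_h(t)\},\qquad \xi_{ih}(y)=g_{ih}(y)-\int_{-\infty}^yg_{ih}\,d\Lambda .$$
The $\xi_{i0}(\epsilon_i)$ are independent counting-process martingale integrals. They have mean zero, and their variances sum to $\Sigma_n$.

**Theorem 2.** *Assume (F) and (N), and let $a\in L^2(0,1)$. For arbitrary censoring and every bounded nonrandom sequence $h_n$,*
$$U_n(h_n)=\sum_i\xi_{i0}(\epsilon_i)-\Xi_nh_n+o_P(1),\qquad \widehat\Sigma(h_n)=\Sigma_n+o_P(1).\tag{3}$$
*Along any subsequence on which $\Sigma_n\to\Sigma$, we have $U_n(0)\to N(0,\Sigma)$ in distribution.*

**Remark 1.** Expanding $V_0$ gives
$$\Sigma_n=\sum_ix_i^{\otimes2}\int_0^{F(c_i)}w^2-\int w^2(F)\,|B_0|\,\mu_0^{\otimes2}\,dF .$$
By (6), the first term is the exact variance of the estimating function in which the true $F$ is used for imputation. This is the general-score version, anticipated by Satten et al., of the decomposition in their Theorem 4.

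### 3.4 Estimating $\beta_0$ and Wald inference

Estimation requires that censoring leave some information.

**(C)** There are $\bar t$ with $F(\bar t)>0$ and $c>0$ such that $|B_0(\bar t)|\ge cn$ and $V_0(\bar t)\succeq cI_p$ for large $n$.

Let $\widehat\beta_G$ minimize the convex Gehan loss $\sum_{i,j}\Delta_i\{e_j(h)-e_i(h)\}^+$ (Fygenson and Ritov, 1994). Define $\widetilde\beta$ by rounding $Q^{1/2}\widehat\beta_G$ to a nearest point $Q^{1/2}\widetilde\beta$ of $\mathbb Z^p$. Let $\widehat\Xi$ have $l$th column
$$Q^{-1/2}\{\Psi_n(\widetilde\beta)-\Psi_n(\widetilde\beta+Q^{-1/2}\mathbf u_l)\},$$
evaluate $\widehat\Sigma$ at $\widetilde\beta$, and set
$$\widehat\beta=\widetilde\beta+Q^{-1/2}\widehat\Xi^{-1}Q^{-1/2}\Psi_n(\widetilde\beta).$$
Linearized rank estimators go back to Kraft and van Eeden (1972). The rounding is Le Cam's device (van der Vaart, 1998, Sec. 5.7).

**Theorem 3.** *Assume (F), (N) and (C), and let $a\in L^2(0,1)$.*

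*(i) $Q^{1/2}(\widehat\beta_G-\beta_0)=O_P(1)$.*

*(ii) If $a$ is strictly increasing, or if $a=\phi$, then $\Xi_n^{-1}=O(1)$.*

*(iii) Whenever $\Xi_n^{-1}=O(1)$,*
$$Q^{1/2}(\widehat\beta-\beta_0)=\Xi_n^{-1}\sum_i\xi_{i0}(\epsilon_i)+o_P(1),\tag{4}$$
*and $\widehat\Sigma^{-1/2}\widehat\Xi\,Q^{1/2}(\widehat\beta-\beta_0)\to N(0,I_p)$ in distribution.*

Condition (F) says precisely that $\phi\in L^2$. The optimal score is therefore always covered, including the non-monotone Cauchy score that Satten et al. raise in their discussion.

**Remark 2.** For i.i.d. $(X_i,C_i^*)$, condition (N) holds almost surely if $X$ has a finite nonsingular covariance. Condition (C) then holds almost surely if, for some $\bar t$ with $F(\bar t)>0$, the event $\{c_1\ge\bar t\}$ has positive probability and $\operatorname{Var}(X_1\mid c_1\ge\bar t)$ is nonsingular.

## 4 Extending Linearity to Neighborhoods

Solutions of $\Psi_n(\beta)\approx0$ do not lie on a fixed lattice, so their analysis needs a uniform version of (3). Write $Z_i=\sqrt n\,x_i$ for the covariates standardized to unit variance.

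### 4.1 More than two covariate moments

**Theorem 4.** *Assume (F), and suppose that $\sup_nn^{-1}\sum_i|Z_i|^q<\infty$ for some $q>2$. Let $a$ be the difference of two nondecreasing functions in $L^2(0,1)$. Then, for arbitrary censoring and every $K<\infty$,*
$$\sup_{|h|\le K}\big|U_n(h)-U_n(0)+\Xi_nh\big|\to0\quad\text{in probability}.\tag{5}$$

The moment condition implies (N). Suppose also that (C) holds and $\Xi_n^{-1}=O(1)$. Substituting (4) into (5) shows that $Q^{-1/2}\Psi_n(\widehat\beta)=o_P(1)$, so approximate solutions exist. Conversely, by (5), every approximate solution with $h=O_P(1)$ satisfies (4).

### 4.2 Exactly two covariate moments

Without censoring, (N) suffices for (5). With censoring it does not.

**Theorem 5.** *Let $p=7$, let $a(u)=u$, and let $F$ be any distribution satisfying (F). There is a sequence of sample sizes, designs and censoring times that satisfies (N), (C) and*
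$$\lim_{y\to\infty}\sup_n\frac1n\sum_i|Z_i|^21\{|Z_i|>y\}=0,$$
*and for which $\sup_{|h|\le2}|U_n(h)|\to\infty$ in probability. In particular, (5) fails.*

Theorem 2 applies to these designs, so $U_n$ behaves well at each nonrandom $h$. A data-dependent $h$, however, can place a long run of failures just above all censored residuals. The Kaplan–Meier curve then drops, which inflates the ranks of a few subjects with high leverage.

## 5 Discussion

The imputed-score construction has the same pointwise theory as a complete-data rank statistic, under the same assumptions. Its uniform theory needs a stronger design condition, and Theorems 4 and 5 determine that condition on the scale of power moments.

Our results are local. Under his stronger assumptions, Ying (1993) also obtains linearity on neighborhoods wider than root-$n$, whereas we make no claim about distant roots. We also do not know the smallest dimension in which Theorem 5 holds.

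## A Appendix

We first collect facts used in several proofs. The letters $C$ and $c$ denote positive constants that may change from line to line.

For $a\in L^2$,
$$\int_u^1w^2=\int_u^1\{a-\Gamma(u)\}^2 .\tag{6}$$
Indeed, $\Gamma'=w/(1-u)$, so the right side has derivative $-w^2$, and it vanishes as $u\to1$. This is the isometry of Ritov and Wellner (1988) and Efron and Johnstone (1990).

Take $u=1-s_{j-1}$ and split the range at $1-s_j$. The between-group sum of squares is $s_jd_jw_j^2/n_j$, so
$$\frac{s_jd_j}{n_j}\,w_j^2\le\int_{1-s_{j-1}}^{1-s_j}w^2,\qquad j<J.\tag{7}$$

Since $n_{j+1}\le n_j-d_j$,
$$\frac{n_j}{s_{j-1}}\text{ is nonincreasing},\qquad s_j\ge\frac{s_l}{1+d_{l+1}+\dots+d_j}\quad(l<j<J).\tag{8}$$
In particular, $s_{j-1}-s_j\ge1/n$ for every $j$.

Under (F), we have $f'\in L^1$, and $\psi=\sqrt f$ is absolutely continuous with $\psi'\in L^2$. Hence
$$\|\psi(\cdot+\delta)-\psi\|_2\le C|\delta|,\qquad\|\psi(\cdot+\delta)-\psi-\delta\psi'\|_2=o(\delta).\tag{9}$$
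Write $F(A)=P(\epsilon_1\in A)$. The first bound in (9) gives
$$|F(A+\delta)^{1/2}-F(A)^{1/2}|\le C|\delta|,\qquad f\le C(F\wedge S)^{1/2},\tag{10}$$
where the second inequality follows by taking $A$ to be a half-line.

### A.1 Proof of Theorem 1

For $j<J$, we have $\Gamma_{j-1}=(d_j/n_j)\gamma_j+(1-d_j/n_j)\Gamma_j$, that is, $\Gamma_j-\Gamma_{j-1}=w_jd_j/n_j$. Also $\Gamma_0=\bar a$ and $\gamma_J=\Gamma_{J-1}$. Telescoping gives
$$\widehat{\mathcal R}_i-\bar a=\sum_{j<J}w_j\Big(\frac{d_j}{n_j}1\{i\in\mathcal Y_j\}-1\{i\in\mathcal D_j\}\Big).\tag{11}$$
Summing over $i$ with coefficients 1 and $x_i$ proves (i).

Now take $h=0$. Almost surely, no uncensored residual is tied with another residual. Let $\mathcal G_j$ be generated by the $j$ smallest uncensored residuals (infinite if they do not exist) and the labels of the first $j-1$ of them. The event $\{j<J\}$ says that the $j$th exists and has at least two subjects at risk. This event is $\mathcal G_j$-measurable, and on it so are $\mathcal Y_j$, $s_j$ and $w_j$.

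Given $\mathcal G_j$, the $j$th label is uniform on $\mathcal Y_j$, because the errors are i.i.d. Hence the terms of (11) are martingale differences, bounded by $2n\|a\|_1$. This proves (ii). The same argument applied to (1) gives $\operatorname{Var}U_n(0)=E\widehat\Sigma(0)$.

Removing subject $i$ from $\mathcal Y_j$ reduces its scatter matrix by $\{n_j/(n_j-1)\}(x_i-\bar x_j)^{\otimes2}$. Censoring can only reduce it further. So, on $\{j<J\}$,
$$E(W_{j+1}\mid\mathcal G_j)\preceq\Big(1-\frac1{n_j-1}\Big)W_j\preceq\frac{s_j}{s_{j-1}}W_j .$$
Thus $L_j=1\{j<J\}W_j/s_{j-1}$ is a supermartingale in the semidefinite order, with $L_1\preceq I_p$ and $L_n=0$.

For $u\in(0,1)$, let $j(u)$ be the first $j<J$ with $1-s_j>u$, or $n$ if there is none. This is a bounded stopping time, so $EL_{j(u)}\preceq I_p$. By (7) and $s_j\ge s_{j-1}/2$,
$$\widehat\Sigma(0)\preceq2\sum_{j<J}L_j\int_{1-s_{j-1}}^{1-s_j}w^2=2\int_0^1w^2(u)L_{j(u)}\,du .$$
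Taking expectations and using (6) proves (2). Equality holds when $n=2$, $p=1$, there is no censoring and $a(u)=\operatorname{sign}(u-1/2)$. ∎

### A.2 Proof of Theorem 2

In Steps 1–3, $a$ is Lipschitz and constant near 1. Then $\Gamma$ and $w$ are Lipschitz, $w$ vanishes near 1, and $|\xi_{ih}|\le C\rho_n$. The last bound gives asymptotic normality of $\sum_i\xi_{i0}(\epsilon_i)$ by Lindeberg's theorem.

**Step 1: the case $h=0$.** Let $Y_i(t)=1\{e_i(0)\ge t\}$ and $Y=\sum_iY_i$. Let $\bar x(t)$ and $W(t)$ be the mean and scatter matrix of the risk set. Put $N_i(t)=\Delta_i1\{e_i(0)\le t\}$ and $dM_i=dN_i-Y_i\,d\Lambda$.

Let $\widetilde w(t)$ be the weight $w_j$ that a single failure at $t$ would receive, with $\widetilde w=0$ if $Y\le1$. This process is bounded and predictable. If $\widehat F$ is the Kaplan–Meier estimator, then $|\widetilde w(t)-w(\widehat F(t-))|\le C/Y(t)$.

By (1), $U_n(0)=\sum_i\int\widetilde w(\bar x-x_i)\,dM_i$. The martingale isometry gives
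$$E\Big|U_n(0)-\sum_i\xi_{i0}(\epsilon_i)\Big|^2=\int E\big[\{\widetilde w-w(F)\}^2\operatorname{tr}W+w^2(F)\,Y|\bar x-\mu_0|^2\big]\,d\Lambda.\tag{12}$$
We have
$$W+Y(\bar x-\mu_0)^{\otimes2}=\sum_iY_i(x_i-\mu_0)^{\otimes2},\tag{13}$$
and the right side has mean $SV_0$. The integrand in (12) is therefore at most $CS$, which is $\Lambda$-integrable.

Fix $t$ with $S(t)>0$. Since $\sum_iY_i(x_i-\mu_0)$ has mean zero and variance at most $I_p$,
$$E\{Y|\bar x-\mu_0|^2\}\le2\rho_nE\Big|\sum_iY_i(x_i-\mu_0)\Big|\le2\rho_n\sqrt p .$$
For the other term in (12), pass to a subsequence on which $|B_0(t)|$ is bounded or diverges. In the first case, $\operatorname{tr}W(t)\le|B_0(t)|\rho_n^2\to0$. In the second, $Y(t)\to\infty$ in probability. This implies $\sup_{s\le t}|\widehat F(s)-F(s)|\to0$ in probability (Gill, 1980, Thm. 4.1.1), so $\widetilde w(t)\to w(F(t))$, while $\operatorname{tr}W\le p$. By dominated convergence, (12) tends to zero.

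Next, $\widehat\Sigma(0)=\sum_i\int\widetilde w^2(W/Y)\,dN_i$ and $\operatorname{tr}W/Y\le\rho_n^2$. Hence $\widehat\Sigma(0)$ differs from its compensator $\int\widetilde w^2W\,d\Lambda$ by $O_P(\rho_n)$. The entries of the right side of (13) have variance $O(\rho_n^2)$. The same dominated convergence argument now gives $\widehat\Sigma(0)=\Sigma_n+o_P(1)$.

**Step 2: change of measure.** Write $h=h_n$, with $|h|\le K$. Let $P_h$ be the law under which the $\epsilon_i-\delta_i$ are i.i.d. with CDF $F$. Step 1, applied with censoring values $c_i-\delta_i$, shows that under $P_h$,
$$U_n(h)=\sum_i\xi_{ih}(\epsilon_i-\delta_i)+o_P(1),\qquad\widehat\Sigma(h)=\int w^2(F)V_h\,dF+o_P(1).\tag{14}$$
Under (F), shifts with $\sum\delta_i^2=O(1)$ and $\max|\delta_i|\to0$ give mutually contiguous laws (Hájek and Šidák, 1967, Ch. VI). So (14) also holds under the original law.

**Step 3: comparison with $h=0$.** Put $\eta=2K\rho_n$ and $\omega(t)=\operatorname{tr}\{V_0(t-\eta)-V_0(t+\eta)\}$. Since $V_0$ is monotone,
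$$\int\omega\,dF\le2\eta p\|f\|_\infty\to0.$$
If $|t'-t|\le\eta/2$, both $B_h(t')$ and $B_0(t)$ lie between $B_0(t+\eta)$ and $B_0(t-\eta)$. This and (14) prove the assertion about $\widehat\Sigma$.

For a set $B$, let $(\Pi_Bx)_i=(x_i-\bar x_B)1\{i\in B\}$. Under the uniform law on subjects, $x-\Pi_Bx$ is the conditional expectation of $x$ given the partition into $B$ and singletons. As $B$ decreases from $B_0(t-\eta)$ to $B_0(t+\eta)$, these conditional expectations form a martingale. The sum of squares of its total increment is $\omega(t)$. Doob's inequality and the Lipschitz property of $w\circ F$ give
$$\sum_i\sup_{|t'-t|\le\eta/2}|g_{ih}(t')-g_{i0}(t)|^2\le C\{\omega(t)+\eta^2\}.$$
Wherever $w(F)\ne0$, we have $d\Lambda\le C\,dF\le C\,dt$. Applying Cauchy–Schwarz to the integral terms of $\xi_{ih}$ then yields
$$\sum_i\int\big\{|\xi_{ih}(y-\delta_i)-\xi_{i0}(y)|^2+|\xi_{ih}(y)-\xi_{i0}(y)|^2\big\}\,dF(y)\to0.\tag{15}$$

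Hence $\sum_i\{\xi_{ih}(\epsilon_i-\delta_i)-\xi_{i0}(\epsilon_i)\}$ equals its mean plus $o_P(1)$. That mean is
$$\sum_i\int\xi_{ih}(y)\{f(y+\delta_i)-f(y)\}\,dy.$$
With $\psi_i=\psi(\cdot+\delta_i)$, the difference of densities is $2\psi(\psi_i-\psi)+(\psi_i-\psi)^2$. The squared terms contribute $O(\rho_n)$. By (9), (15) and Cauchy–Schwarz, the others contribute
$$\sum_i\delta_i\int\xi_{i0}f'+o(1)=\sum_i\delta_i\int g_{i0}(f'+\lambda f)+o(1)=-\Xi_nh+o(1).$$
The first equality uses Fubini's theorem, and the second uses $\sum_{i\in B_0(t)}(\mu_0-x_i)x_i^T=-V_0$. This proves (3).

**Step 4: general scores.** The scores used so far are dense in $L^2$. Choose such scores $a_n\to a$ slowly enough that the remainders above, and $\max_i\|\xi_{i0}\|_\infty$, still tend to zero.

By (2), both $U_n(h)$ and $\widehat\Sigma(h)$ for the score $a-a_n$ are $o_P(1)$ under $P_h$. By contiguity, the same holds under the original law. By (6), the quantities $\sum_i\xi_{i0}(\epsilon_i)$ (in mean square), $\Sigma_n$ and $\Xi_n$ are continuous in $a\in L^2$, uniformly in $n$. Since $U_n$ is linear in $a$ and $\widehat\Sigma$ is a nonnegative quadratic form in $a$, all conclusions pass to $a$. ∎

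### A.3 Proof of Theorem 3

(i) A negative subgradient of $n^{-1}$ times the Gehan loss is
$$G(h)=n^{-1}\sum_{i,j}(x_j-x_i)\Delta_i1\{e_j(h)\ge e_i(h)\}.$$
Changing $\epsilon_i$ changes $G(h)$ by at most $C(|x_i|+n^{-1/2})$. By the Efron–Stein inequality, its variance is bounded uniformly in $n$ and $h$.

In $EG(h)$, the pair $i<j$ contributes $n^{-1}(x_j-x_i)$ times
$$\int_{-\infty}^{(c_i-\delta_i)\wedge(c_j-\delta_j)}\{f(t+\delta_i)S(t+\delta_j)-f(t+\delta_j)S(t+\delta_i)\}\,dt=-(\delta_j-\delta_i)\{k(c_i\wedge c_j)+o(1)\},$$
where $k(t)=f(t)S(t)+2\int_{-\infty}^tf^2$. The remainder is uniform over pairs and bounded $h$, because $f'\in L^1$. Thus $EG(h)=-A_nh+o(1)$, with
$$A_n=n^{-1}\sum_{i<j}k(c_i\wedge c_j)(x_i-x_j)^{\otimes2}.$$
We have $A_n\preceq CI_p$. Keeping only pairs in $B_0(\bar t)$ and using (C) gives $A_n\succeq cI_p$.

Fix $R$ and consider the $2p$ points $h=\pm RA_n^{-1}\mathbf u_l$. For large $n$, with probability at least $1-C/R^2$, each satisfies $|G(h)\pm R\mathbf u_l|\le R/(2\sqrt p)$. By convexity, a minimizer $\widehat h_G$ satisfies $G(h)^T(\widehat h_G-h)\ge0$ at each of them. Therefore
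$$\max_l|\mathbf u_l^T\widehat h_G|\le|\widehat h_G|/(2\sqrt p)+CR,$$
and so $|\widehat h_G|\le CR$.

(ii) Let $a(u)=1\{u>v\}$ and $t_v=F^{-1}(v)$. Then $w(u)=1\{u\le v\}(1-v)/(1-u)$. We have $f'+\lambda f=S\lambda'$, $\lambda\ge0$ and $\lambda(-\infty)=0$. Since $V_0$ is nonincreasing, integration by parts gives
$$\Xi_n=(1-v)\int_{-\infty}^{t_v}V_0\lambda'\,dt\succeq f(t_v)V_0(t_v).$$
A bounded nondecreasing score is a constant plus a positive mixture of these indicators. Truncation and $L^2$ continuity then give, for every nondecreasing $a\in L^2$,
$$\Xi_n\succeq V_0(\bar t)\int_{(0,F(\bar t))}f(t_v)\,da(v).$$
The integral is positive if $a$ is strictly increasing.

If $a=\phi$, then $\Xi_n\succeq V_0(\bar t)\int_{-\infty}^{\bar t}(\lambda'/\lambda)^2dF$. This integral is positive because $\lambda(-\infty)=0$ and $F(\bar t)>0$.

(iii) By (i), $\widetilde h=Q^{1/2}(\widetilde\beta-\beta_0)$ is $O_P(1)$. It lies in a nonrandom translate of $\mathbb Z^p$, which has boundedly many points in any fixed ball. So (3) holds at $\widetilde h$ and at each $\widetilde h+\mathbf u_l$. This gives $\widehat\Xi=\Xi_n+o_P(1)$, $\widehat\Sigma=\Sigma_n+o_P(1)$ and (4).

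By Cauchy–Schwarz, $|\Xi_nv|^2\le Cv^T\Sigma_nv$ for all $v$, so $\Sigma_n^{-1}=O(1)$. The normal limit follows from Theorem 2 by passing to subsequences. ∎

### A.4 Proof of Theorem 4

We show that $U_n(h)-U_n(0)$ is uniformly close to a nonrandom function, and then identify that function from Theorem 2.

#### A.4.1 A deviation inequality

The following is a weighted form of the Vapnik–Chervonenkis relative deviation bound. The proof is the usual symmetrization (Pollard, 1984, Ch. II).

**Lemma 1.** *Let $\nu\ge3$, let $\mathcal T$ be a half-line with $nF(\mathcal T)\le4\nu$, and let $\omega_i$ be constants. Consider all arrays of events*
$$A_i=\{\epsilon_i\in\mathcal T,\ (x_i,c_i,\epsilon_i)\in\mathcal P\},$$
*where $\mathcal P$ is a Boolean combination of at most ten linear inequalities. With probability at least $1-C/\nu$, every such array satisfies*
$$\Big|\sum_i\omega_i\{1_{A_i}-P(A_i)\}\Big|\le C\log\nu\,\Big[\Big\{\sum_i\omega_i^2P(A_i)\Big\}^{1/2}+\max_i|\omega_i|\Big].$$

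*Proof.* Scale so that $\max|\omega_i|=1$. Put $\zeta_i=\omega_i1_{A_i}$ and $v=\sum E\zeta_i^2$, and compute $\zeta_i'$ from an independent copy of the errors. For a fixed array, with probability at least $1/2$, both $|\sum(\zeta_i'-E\zeta_i)|\le2\sqrt v$ and $\sum\zeta_i'^2\le4v$. Hence the probability that some array violates
$$\Big|\sum(\zeta_i-E\zeta_i)\Big|\le2\sqrt v+y\Big(\sum\zeta_i^2+4v\Big)^{1/2}\tag{16}$$
is at most twice the probability that some array has $|\sum(\zeta_i-\zeta_i')|>y\{\sum(\zeta_i-\zeta_i')^2\}^{1/2}$.

If $R$ of the $2n$ errors lie in $\mathcal T$, the arrays produce at most $(2+R)^C$ patterns on the two samples. Swapping pairs at random and applying Hoeffding's inequality bounds the last probability by $2e^{-y^2/2}E(2+R)^C$. Since $R$ is binomial with mean at most $8\nu$, this is at most $1/\nu$ for $y=C\sqrt{\log\nu}$.

Inequality (16) for the weights $\omega_i^2$ gives $\sum\zeta_i^2\le C(v+y^2)$. Substituting this into (16) proves the lemma. ∎

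#### A.4.2 Blocks and uniform bounds

By linearity, take $a$ nondecreasing. Let $z_i$ be a fixed coordinate of $Z_i$, and put $\kappa=1/2-1/q$. Hölder's inequality gives
$$\sum_{i\in B}|z_i|^r\le Cn\theta^{1-r/q}\quad\text{if }|B|\le\theta n,\quad r=0,1,2.\tag{17}$$
We study the corresponding coordinate of $\sqrt n\,U_n(h)$. The *contribution* of an interval is the part of this coordinate that comes from terms of (1) with $\tau_j$ in the interval.

In this subsection and those that follow, a subscript $r\in\{0,1\}$ denotes a power of $z_i$. Suppressing $h$, define
$$N_r(I)=\sum_iz_i^r\Delta_i1\{e_i(h)\in I\},\qquad Y_r(t)=\sum_iz_i^r1\{e_i(h)\ge t\},$$
$$m_r(t)=\sum_{i\in B_h(t)}z_i^r,\qquad M_r(I)=N_r(I)-\int_IY_r\,d\Lambda,\qquad\bar z=Y_1/Y_0 .$$

Choose $t_k$ with $F(t_k)=2^k/(1+2^k)$, $k\in\mathbb Z$, and let $I_k=[t_k,t_{k+1})$. Attach to this block the quantities
$$\sigma=2^{-|k|},\quad\nu=n\sigma,\quad\ell=\log\nu,\quad b=\nu^{(1-\kappa)/2},\quad\eta=Kb/\sqrt n,\quad\pi(\cdot)=F(\cdot)/\sigma .$$
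Fix a large $\nu_0$, and consider the blocks with $\nu\ge\nu_0$, say $|k|\le k_n$. Unless stated otherwise, constants do not depend on $n$, $k$, $h$ or $\nu_0$. We write $A\lesssim B$ for $A\le C\ell^CB$.

Set
$$(H_k,\mathcal T_k)=\begin{cases}\big(I_k,\ (t_{k-1},\infty)\big),&k\ge0,\\ \big((-\infty,t_{k+1}),\ (-\infty,t_{k+2})\big),&k<0.\end{cases}$$
Then $F(\mathcal T_k)\le4\sigma$ and $\pi(I_k)\asymp1$. On $H_k$, we have $S\asymp S(t_k)\ge c\sigma$.

By (10), $f\le C\sqrt\sigma$ on $\mathcal T_k$. Since $\eta=K\sqrt\sigma\,\nu^{-\kappa/2}$,
$$\pi(I)\le C\nu^{-\kappa/2}\quad\text{for intervals }I\subset\mathcal T_k\text{ of length at most }2\eta.\tag{18}$$
In particular, for large $\nu_0$, the $\eta$-neighborhood of $H_k$ lies in $\mathcal T_k$.

Call subject $i$ *large* if $|Z_i|>b$, and *small* otherwise. Small subjects have $|\delta_i|\le\eta$. Since $b^q=\nu^{1+q\kappa/2}$,
$$\sigma\sum_{i\text{ large}}|Z_i|^r\le Cb^r\nu^{-q\kappa/2},\qquad r=0,1,2.\tag{19}$$

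**Lemma 2.** *Except with probability $C\nu^{-c}$, the following hold for all $|h|\le K$ and $r=0,1$.*

*(a) No large subject has $\epsilon_i-\delta_i\in\mathcal T_k$.*

*(b) If $I\subset H_k$ is an interval on which $m_0\le\theta n$, and $t\in I$, then*
$$\Big|N_r(I)-\int_Im_r\,dF\Big|+|M_r(I)|\le C\ell\big[\theta^{1/2-r/q}\{\nu\pi(I)\}^{1/2}+b^r\big],\tag{20}$$
$$|Y_r(t)-m_r(t)S(t)|\le C\ell\big[\theta^{1/2-r/q}\nu^{1/2}+b^r\big].\tag{21}$$
*Inequality (21) also holds with $|z_i|$ in place of $z_i$.*

*(c) There are nonrandom signed measures $D_r(\cdot\,;h)$ such that, for all intervals $I\subset I_k$,*
$$|M_r(I;h)-M_r(I;0)-D_r(I;h)|\lesssim\nu^{1/2-\kappa/4}.\tag{22}$$

*Proof.* By (10) and (19), statement (a) fails with probability at most $C\sum_{i\text{ large}}(\sigma+|x_i|^2)\le C\nu^{-c}$. Apply Lemma 1 on $\mathcal T_k$ with the weights $1$, $z_i$ and $|z_i|$, each restricted to small subjects.

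For (b), the relevant events for $N_r(I)$ are $A_i=\{\epsilon_i-\delta_i\in I^{(i)}\}$, where $I^{(i)}=I\cap(-\infty,c_i-\delta_i]$. At most $\theta n$ of the $I^{(i)}$ are nonempty, and $\int_Im_r\,dF=\sum_iz_i^rF(I^{(i)})$. By (10),
$$|P(A_i)-F(I^{(i)})|\le C\{|\delta_i|F(I)^{1/2}+\delta_i^2\},\qquad P(A_i)\le2F(I)+C\delta_i^2 .$$
Use (17), Cauchy–Schwarz and $\sum\delta_i^2\le K^2$. Both the resulting bias and the deviation in Lemma 1 are bounded by the right side of (20). Large subjects add nothing to $N_r(I)$ by (a), and at most $Cb^r$ to the integral by (19).

The same argument proves (21). For $k\ge0$, use the events $\{i\in B_h(t),\ \epsilon_i-\delta_i\ge t\}$. For $k<0$, use $\{i\in B_h(t),\ \epsilon_i-\delta_i<t\}$, whose weighted count is $m_r-Y_r$. The bound on $M_r$ then follows from $\Lambda(I)\le C\pi(I)\le C$ and
$$M_r(I)=\Big\{N_r(I)-\int_Im_r\,dF\Big\}-\int_I(Y_r-m_rS)\,d\Lambda.$$

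For (c), apply Lemma 1 to the two set differences between these events at $h$ and at $0$. By (18), for small subjects their probabilities are at most $C\sigma\nu^{-\kappa/2}$ in the case of $N_r$. In the case of $Y_r(t)$, they are at most
$$C\sigma\big[\nu^{-\kappa/2}+1\{|c_i-t|\le\eta\}\big],$$
whose $\pi$-integral over $I_k$ is also at most $C\sigma\nu^{-\kappa/2}$. Let $D_r$ collect the expectations of these terms and, for $k<0$, the nonrandom terms in $m_r$. Since $\sum z_i^2=n$, Cauchy–Schwarz in $t$ gives (22). ∎

From now on, we work on the event that Lemma 2 holds for all $|k|\le k_n$. Its probability is at least $1-C\nu_0^{-c}$.

We may also assume that, for every $h$, at most $p+1$ uncensored residuals coincide. A larger tie would force one of finitely many nontrivial linear relations among the errors, which has probability zero.

#### A.4.3 The Kaplan–Meier estimator

Let $\widehat S=1-\widehat F$ be the ordinary Kaplan–Meier estimator at $h$, so that $\widehat S(\tau_j)=s_j$ for $j<J$. Fix $k$ and $h$, and put
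$$t^*=\sup\{t:\sigma m_0(t)\ge\ell^{10}\}\in(-\infty,\infty].$$
Let $t\le t^*$ and $t<t_{k+1}$. By left continuity, $y=\sigma m_0(t)\ge\ell^{10}$. We claim that
$$Y_0(t)\asymp m_0(t)S(t),\qquad\Big|\log\frac{\widehat S(t)}{S(t)}\Big|\le\frac{C\sigma\ell}{S(t_k)\sqrt y}.\tag{23}$$

Cover $(-\infty,t]$ by $H_k$ if $k<0$, and by $H_{-1},H_0,\dots,H_k$ if $k\ge0$. A covering set $H_{k'}$ has parameters $\sigma'\ge\sigma/2$ and $\ell'=\ell+\log(\sigma'/\sigma)$, so
$$\ell'\{\sigma'm_0(t)\}^{-1/2}\le C\ell(\sigma/\sigma')^{1/4}y^{-1/2}.\tag{24}$$
The right side is small. Hence (21) gives $Y_0\asymp m_0S$ throughout $(-\infty,t]$.

Write $\|g\|_*$ for the supremum of $|g|$ plus the total variation of $g$ on the interval in question. Integration by parts gives
$$\Big|\int_Ig\,dM_r\Big|\le C\|g\|_*\sup_{I'\subset I}|M_r(I')|,\tag{25}$$
where $I'$ ranges over subintervals.

Split $H_{k'}\cap(-\infty,t]$ into intervals on which $m_0$ lies in a dyadic range. On each, apply (20) and (25) to the monotone function $1/Y_0$. The bounds form a geometric series, with sum at most $C\sigma'/S(t_{k'})$ times the left side of (24). Summing over $k'$ shows that
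$$\int_{(-\infty,t]}\frac{dN_0}{Y_0}-\Lambda(t)=\int_{(-\infty,t]}\frac{dM_0}{Y_0}$$
obeys the bound in (23). Since ties have bounded size, $-\log\widehat S(t)$ differs from $\int_{(-\infty,t]}dN_0/Y_0$ by at most $C/Y_0(t)\le C\sigma/\{S(t_k)y\}$. This proves (23).

#### A.4.4 Small risk sets

**The part of $I_k$ beyond $t^*$.** Suppose $t^*<t_{k+1}$. By (20), the number of failures in $H_k\cap(t^*,\infty)$ is $\lesssim1$.

Apply (21) on the covering set that contains $t^*$, with $\theta n=\ell^{10}/\sigma$. As in (24), this gives $Y_0(t^*+)\lesssim S(t^*)/\sigma$. Also $\widehat S(t^*)\asymp S(t^*)$ by (23). Thus (7), (8) and the bound on ties give
$$|w_j|\le C(n_j/s_j)^{1/2}\lesssim\sigma^{-1/2}\qquad(\tau_j>t^*,\ j<J).$$
Subjects failing in $I_k$ have $|z_i|\le b$, and $b\sigma^{-1/2}=\sqrt n\,\nu^{-\kappa/2}$. If $k\ge0$, then also $|\bar z|\le b$ on $I_k$.

If $k<0$, the bound on the number of failures and (8) give $1/s_j\lesssim1$. Moreover, $n_j\lesssim1/\sigma$, and $|\bar z(\tau_j)|\le C(n/n_j)^{1/q}$ by (17). So
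$$|w_j\bar z(\tau_j)|\lesssim\sqrt n\,(n_j/n)^\kappa\lesssim\sqrt n\,\nu^{-\kappa}.$$
In both cases, the absolute contribution of $I_k\cap(t^*,\infty)$ is $\lesssim\sqrt n\,\nu^{-\kappa/2}$.

**The part of $I_k$ up to $t^*$.** Here (23) gives
$$|\widehat F(t)-F(t)|+|\widehat F(t-)-F(t)|\le C\sigma\ell\{\sigma m_0(t)\}^{-1/2}.\tag{26}$$
Thus $\widehat F(t)$ and $\widehat F(t-)$ lie in $[c\sigma,1-c\sigma]$.

Let $\widehat w(t)$ be $\Gamma(\widehat F(t))$ minus the mean of $a$ over $[\widehat F(t-),\widehat F(t)]$, where this mean is $a(\widehat F(t))$ if there is no jump. Both terms are nondecreasing in $t$. Both are $O(\sigma^{-1/2})$, because $a$ is monotone and square-integrable. So $\|\widehat w\|_*\le C\sigma^{-1/2}$.

An interval $I$ in this part of the block, intersected with $(-\infty,\tau_J)$, contributes
$$\int_I\widehat w\,(\bar z\,dM_0-dM_1).\tag{27}$$
If $\theta n/2<m_0\le\theta n$ on $I$, then $\theta\nu\ge1$, and (17), (21) and (23) give
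$$\|\bar z\|_*\le\frac{C\sup_{t\in I}\sum_i|z_i|1\{e_i(h)\ge t\}}{\inf_IY_0}\lesssim\theta^{-1/q}+\frac b{\theta\nu}.\tag{28}$$
Using (20), (25) and $\theta^{-1/q}\le\nu^{1/q}\le b$, we find that (27) is, in absolute value,
$$\lesssim\sqrt n\,\{\theta^\kappa\pi(I)^{1/2}+\nu^{-\kappa/2}\}.\tag{29}$$
There are only $O(\ell)$ dyadic ranges. So (29) holds whenever $m_0\le\theta n$ on $I$.

#### A.4.5 The main part of a block

Put $\alpha=\kappa/16$ and
$$t^\circ=\sup\{t:|B_0(t)|\ge n\nu^{-\alpha}\},\qquad I_k^\circ=I_k\cap(-\infty,t^\circ-\eta).$$
The interval $I_k^\circ$ is nonrandom and does not depend on $h$. By (19), there are at most $Cn/\nu$ large subjects. Hence, for every $h$, we have $m_0\ge n\nu^{-\alpha}/2$ on $I_k^\circ$, and $m_0\le2n\nu^{-\alpha}$ beyond $t^\circ+\eta$.

By (18), (29) and the bound beyond $t^*$, the absolute contribution of $I_k\setminus I_k^\circ$ is $\lesssim\sqrt n\,\nu^{-\alpha\kappa}$. The right-open interval $I_k^\circ$ lies below $t^*$ and has $Y_0>0$. It therefore lies below $\tau_J$, and its contribution is (27).

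Let $\mu(t)$ be the mean of $z_i$ over $B_0(t)$. On $I_k^\circ$, the ratio bound used in (28) gives $\|\bar z\|_*+\|\mu\|_*\lesssim\nu^\alpha$. We need three approximations on this interval.

First, let $\varrho\lesssim\sigma\nu^{(\alpha-1)/2}$ bound the right side of (26). The function $G=a+\Gamma$ is nondecreasing, and $|\widehat w-w(F)|\le G(F+\varrho)-G(F-\varrho)$. Integrating gives
$$\sqrt\sigma\int_{I_k^\circ}|\widehat w-w(F)|\,d\pi\le C\varrho/\sigma\lesssim\nu^{(\alpha-1)/2}.$$

Second, (21) and $Y_0\ge c\nu^{1-\alpha}$ give $|\bar z-m_1/m_0|\lesssim\nu^{2\alpha-1/2}$.

Third,
$$|m_1/m_0-\mu|\le C\nu^{2\alpha}n^{-1}\sum_{i\in B_h(t)\triangle B_0(t)}(1+|z_i|).$$
Each subject in this sum is large or has $|c_i-t|\le\eta$. By (18) and (19), the $\pi$-integral of the right side is at most $C\nu^{2\alpha-\kappa/2}$.

Now let $g$ be either $\sqrt\sigma\{\widehat w-w(F)\}$ or $\sqrt\sigma\{\widehat w\bar z-w(F)\mu\}$ on $I_k^\circ$, and zero on the rest of $I_k$. We have shown that
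$$\|g\|_*\lesssim\nu^\alpha,\qquad\int_{I_k}|g|\,d\pi\lesssim\nu^{2\alpha-\kappa/2}.$$
Divide $I_k$ into $\lceil\nu^{\kappa/2}\rceil$ intervals of equal $\pi$-measure. On each, $\sup|g|$ is at most the $\pi$-average of $|g|$ plus the variation of $g$. Apply (20) and (25) to each interval and sum:
$$\Big|\int_{I_k}g\,dM_r\Big|\lesssim\nu^{1/2-\kappa/4}\Big(\|g\|_*+\nu^{\kappa/2}\int_{I_k}|g|\,d\pi\Big)\lesssim\nu^{1/2-\kappa/8}.$$

Up to an error $\lesssim\sqrt n\,\nu^{-\kappa/8}$, the contribution of $I_k^\circ$ is therefore
$$\int_{I_k^\circ}w(F)\,(\mu\,dM_0-dM_1).$$
These integrands are nonrandom, do not depend on $h$, and have $\|\cdot\|_*\lesssim\sigma^{-1/2}\nu^\alpha$. By (22) and integration by parts, the difference between this expression at $h$ and at $0$ is nonrandom up to an error $\lesssim\sqrt n\,\nu^{\alpha-\kappa/4}$.

In summary, block $k$ contributes to $\sqrt n\{U_n(h)-U_n(0)\}$ a nonrandom term plus an error of at most $C\sqrt n\,\nu^{-c}$. These errors sum to at most $C\sqrt n\,\nu_0^{-c}$.

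#### A.4.6 The extreme residuals and conclusion

It remains to treat $t<t_{-k_n}$ and $t\ge t_{k_n+1}$. Let $C_0$ denote constants that may depend on $\nu_0$. Since $a\in L^2$, its mean over any set of measure at least $1/y$ is at most $\sqrt y\,\varepsilon(y)$ in absolute value, where $\varepsilon$ is bounded and $\varepsilon(y)\to0$ as $y\to\infty$. The blocks $\pm k_n$ have $\nu<2\nu_0$.

In the upper extreme, Lemma 2 for block $k_n$ shows that at most $C_0$ subjects are at risk, all with $|z_i|\le C_0$. Every jump $s_{j-1}-s_j$ is at least $1/n$, so $|w_j|\le2\sqrt n\,\varepsilon(n)$. The contribution is $o(\sqrt n)$.

In the lower extreme, Lemma 2 for block $-k_n$ shows that there are at most $C_0$ failures, all with $|z_i|\le C_0$. By (8), $s_j\ge1/C_0$, and so $s_{j-1}-s_j\ge1/(C_0n_j)$. Each term is then at most
$$C_0\sqrt{n_j}\,\varepsilon(C_0n_j)\,(n/n_j)^{1/q}=C_0\sqrt n\,(n_j/n)^\kappa\,\varepsilon(C_0n_j),$$
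which is $o(\sqrt n)$ uniformly over $1\le n_j\le n$.

Combining all coordinates, there is a nonrandom function $D_n$ such that, with probability at least $1-C\nu_0^{-c}$,
$$\sup_{|h|\le K}|U_n(h)-U_n(0)-D_n(h)|\le C\nu_0^{-c}+o(1).$$
Take $\nu_0$ large enough that this probability exceeds $1/2$. For any nonrandom sequence with $|h_n|\le K$, Theorem 2 then forces
$$\limsup_n|D_n(h_n)+\Xi_nh_n|\le C\nu_0^{-c}.$$
Since the sequence is arbitrary, the same bound holds for the supremum over $|h|\le K$. Letting $n\to\infty$ and then $\nu_0\to\infty$ proves (5). ∎

### A.5 Proof of Theorem 5

After a shift of the errors, assume $f(0)>0$ and $F(0)\le1/10$. Choose $\bar t<0$ with $F(\bar t)>0$. Take $\beta_0=0$, and index the designs by a large integer $L\to\infty$. Put $\eta_0=1/L$ and, for $l=1,\dots,9L$,
$$\eta_l=\eta_{l-1}^{24},\qquad r_l=\eta_l^{11/4},\qquad g_l=r_l\eta_l^2/16 .$$
Let $\Theta_l$ be a maximal $\eta_l$-separated subset of the unit sphere in $\mathbb R^6$, so that $|\Theta_l|\asymp\eta_l^{-5}$.

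**The design.** There are three groups.

1. For each $l$ and each $\theta\in\Theta_l$, one subject has $X_i=(-r_l\theta,0)$ and $c_i=g_l-r_l$.
2. There are $L$ subjects with $X_i=L^{-2/3}\mathbf u_7$ and $c_i=\infty$.
3. Let $n'$ be the number of subjects in groups 1 and 2. At each of the 14 points $\pm(2n')^{-1/2}\mathbf u_1,\dots,\pm(2n')^{-1/2}\mathbf u_7$, there are $n'$ subjects with $c_i=\bar t$.

Over groups 1 and 2,
$$\sum|X_i|^2\le C\sum_l\eta_l^{1/2}+L^{-1/3}\to0.$$
Hence $n|\bar X|^2\to0$ and $Q\to I_7$. The $Z_i$ of group 3 are bounded, and the other subjects contribute $o(1)$ to $n^{-1}\sum|Z_i|^2$. This gives the stated uniform integrability and (N). All subjects belong to $B_0(\bar t)$, so (C) holds.

**Choice of $\beta$.** Call $\theta\in\Theta_l$ *marked* if its subject has $c_i-g_l/2<\epsilon_i<c_i$. The marks are independent, and each has probability at least $c\eta_l^{19/4}$.

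Start from any unit vector $\theta_0$. Given $\theta_{l-1}$, let $\theta_l$ be the first marked point of $\Theta_l$, in a fixed ordering, within distance $\eta_{l-1}/16$ of $\theta_{l-1}$. There are at least $c(\eta_{l-1}/\eta_l)^5$ candidates. The conditional expected number of marked ones is therefore at least
$$c\,\eta_{l-1}^5\,\eta_l^{-1/4}=c/\eta_{l-1}\ge cL .$$
So all $9L$ choices succeed with probability at least $1-9Le^{-cL}$. Put $v=\theta_{9L}$ and $\beta=(v,0)$. Then $|v-\theta_l|\le\eta_l/8$ for every $l$.

**The residuals $\log T_i-X_i^T\beta$.** The subject indexed by $\theta\in\Theta_l$ has residual
$$(\epsilon_i\wedge c_i)+r_l-r_l|\theta-v|^2/2 .$$
For $\theta=\theta_l$, this is uncensored and lies in $(3g_l/8,g_l)$. For any other $\theta\in\Theta_l$, we have $|\theta-v|\ge7\eta_l/8$, and the residual is negative. All residuals in group 3 are also negative.

The positive residuals thus consist of $9L$ failures in $(0,g_1)$ and at most $L$ failures from group 2. Consequently, the estimated survivor function at $g_1$ is at most $1/10$.

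With probability tending to one, at least $0.8L$ subjects in group 2 have $\epsilon_i>g_1$. Each of them has $\widehat{\mathcal R}_i\ge0.9$, and all imputed scores lie in $[0,1]$. By Theorem 1(i), the seventh coordinate of $\Psi_n(\beta)$ is $\sum_iX_{i7}(\widehat{\mathcal R}_i-1/2)$. Group 2 contributes at least
$$L^{-2/3}(0.72L-0.5L)=0.22L^{1/3}.$$

The only other contribution comes from the $2n'$ subjects at $\pm(2n')^{-1/2}\mathbf u_7$. Their residuals are $\epsilon_i\wedge\bar t$, and $v$ depends only on group 1, so their imputed scores are exchangeable. Their contribution therefore has mean zero and bounded variance.

It follows that $|\Psi_n(\beta)|\ge0.22L^{1/3}-O_P(1)$. Since $Q\to I_7$, the point $h=Q^{1/2}\beta$ satisfies $|h|\le2$ for large $L$, and $|U_n(h)|\to\infty$ in probability. Finally, $U_n(0)=O_P(1)$ and $\Xi_n=O(1)$, so (5) fails. ∎
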